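\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{A Shorter Route to Temporal Variability Bounds\\ in Dynamic Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
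\maketitle

\begin{abstract}
Campolongo and Orabona showed that, with full information, the dynamic regret can be bounded at the same time by the temporal variability $V_T$ of the losses and by $\sqrt{T(1+C_T)}$, where $C_T$ is the path-length of the comparators. We give short, self-contained proofs of both forms of their result. When a bound on $C_T$ is known, we analyze their implicit algorithm by expanding one square, which replaces a recurrence lemma and improves a constant. When it is not known, they combine a base learner with a greedy strategy through an expert algorithm with adaptive learning rates. We show that once the two learners exchange roles, the fixed learning rate $1/2$ suffices, and the analysis comes down to two uses of $\ln z\le z-1$. The resulting regret is at most $3V_T+6$, and it exceeds that of the base learner by at most $2$.
\end{abstract}

\section{Introduction}

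In online convex optimization, a learner picks a point $\bx_t$ from a convex set $\cV\subset\R^d$ in each round $t=1,\dots,T$. A convex function $\ell_t$ is then revealed, and the learner pays $\ell_t(\bx_t)$. If the environment drifts, it is natural to compare the learner with a sequence $\bu_{1:T}=(\bu_1,\dots,\bu_T)$ in $\cV$, through the \emph{dynamic regret}
\[
R_T(\bu_{1:T})\triangleq\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bu_t)\bigr)~.
\]
Bounds on this quantity depend on the amount of drift. The \emph{path-length} \citep{zinkevich2003} measures it on the comparators, and the \emph{temporal variability} \citep{besbes2015} on the losses:
\[
C_T\triangleq\sum_{t=2}^T\|\bu_t-\bu_{t-1}\|,\qquad
V_T\triangleq\sum_{t=2}^T\max_{\bx\in\cV}|\ell_t(\bx)-\ell_{t-1}(\bx)|~.
\]

The main result of \citet{campolongo2021} is that regret of order $\min\{V_T,\sqrt{T(1+C_T)}\}$ is achievable.\footnote{An additive constant is understood, since the first round can cause regret even if $V_T=0$. Our statements display it.} It comes in two forms. Their Theorem~5.1 uses Implicit Online Mirror Descent (IOMD), tuned with an upper bound $\tau$ on $C_T$. Their Theorem~6.2 covers all comparator sequences at once. It assumes a base learner $\cA$ with a dynamic regret guarantee on every interval, and merges it with the \emph{greedy} strategy, which plays a minimizer of the previous loss.

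The difficult step in the second form is the merge. Their master algorithm is designed to lose almost nothing to the greedy strategy and about $\sqrt T$ to $\cA$. This calls for learning rates that vary with both time and expert, and the proof imports the analysis of such rates from \citet{gaillard2014}.

Our starting point is that a bound of $\cO(V_T)$ leaves room to lose a constant \emph{factor} to the greedy strategy. So we let the master stay within an additive constant of $\cA$ instead. Against the greedy strategy, it then pays only for the rounds in which greedy does worse than $\cA$. Greedy is within $1+V_T$ of the sum of the per-round minima, so these rounds cost $\cO(1+V_T)$ in total, and there is nothing left to tune.

\paragraph{Contributions.}
We prove both forms, independently of each other and without quoting any regret bound.
\begin{itemize}
\item In \cref{sec:implicit}, we prove the theorem for known $\tau$, with the same algorithm and tunings as in the original. The term $3D^2$ in its bounds, where $D^2$ is the Bregman diameter of $\cV$, becomes $2D^2$.
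\item In \cref{sec:combine}, which contains the main simplification, we prove the theorem for all path-lengths. We keep the two learners and the assumptions, and use a simpler master. The logarithmic factors and the square-root overhead of the original merge disappear.
\end{itemize}
As a by-product, the two arguments also yield a base learner. For Lipschitz losses this gives a bound with no logarithmic factor and no assumption that $\cA$ exists (\cref{cor:explicit}).

\section{Related work}

We go through the results closest to ours and indicate which ideas we take from each.

\paragraph{Path-length.}
\citet{zhang2018} obtained the optimal rate $\sqrt{T(1+C_T)}$ by aggregating a geometric grid of step sizes, an idea we reuse in \cref{app:base}. Algorithms that also have guarantees on every interval are due to \citet{cutkosky2020} and \citet{zhang2020}. More recently, \citet{wang2026switching} and \citet{wang2026interval} reduced dynamic regret to switching and interval regret on surrogate losses. These results concern the construction of the base learner, and any of them can be used in the first part of \cref{thm:main}.

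\paragraph{Temporal Variability.}
\citet{besbes2015} studied $V_T$ under noisy feedback, by cutting time into blocks of equal length. We use such blocks for the path-length, as \citet{zhang2020} do. The greedy strategy appears in \citet{jadbabaie2015}, and the telescoping sum that bounds its regret, \cref{eq:telescope} below, is taken from \citet{campolongo2021}.

\paragraph{Implicit Algorithms.}
The tuning of IOMD that we analyze was introduced for static regret by \citet{campolongo2020}, following AdaHedge \citep{derooij2014}. Its analysis, there and in \citet{campolongo2021}, solves a recurrence with the technique of \citet{orabona2018}. \citet{scroccaro2023} extended the bound for known $\tau$ to predictions of the losses.

\paragraph{Combining Algorithms.}
Our master is Prod \citep{cesabianchi2007} with one weight frozen. This device, and the constant regret it gives against the frozen expert, come from \citet{evendar2008} and \citet{sani2014}. Charging only the rounds in which an expert does badly is the idea behind the bound for small excess losses of \citet[Section~5.1]{gaillard2014}. Accepting a constant factor against an aggressive strategy has a precedent in FlipFlop \citep{derooij2014}. What we add is the choice to freeze the weight of $\cA$ rather than that of the greedy strategy, and a direct one-sided bound that makes a constant learning rate sufficient.

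\section{Definitions}

Let $\|\cdot\|$ be a norm on $\R^d$ with dual $\|\cdot\|_\star$, and let $\cV$ be closed and convex with more than one point. The losses $\ell_t:\R^d\to\R$ are convex, and $\bg_t$ is any subgradient of $\ell_t$ at $\bx_t$. We fix a function $\psi$ that is differentiable and $1$-strongly convex on $\cV$, so its Bregman divergence satisfies
\[
B_\psi(\bx,\by)\triangleq\psi(\bx)-\psi(\by)-\langle\nabla\psi(\by),\bx-\by\rangle\ge\tfrac12\|\bx-\by\|^2~.
\]
We assume that $D^2\triangleq\sup_{\bx,\by\in\cV}B_\psi(\bx,\by)$ is finite. Then $\cV$ is compact with diameter at most $\sqrt2D$, and all the minimizers below exist. Ties are broken arbitrarily.

The temporal variability enters our proofs through a single inequality. Write
\[
V_T'\triangleq\sum_{t=2}^T\max_{\bx\in\cV}\bigl(\ell_t(\bx)-\ell_{t-1}(\bx)\bigr)\le V_T
\]
for its signed version. For any $\by_1,\dots,\by_{T+1}\in\cV$, grouping the terms evaluated at the same point gives
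\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\bigl(\ell_t(\by_t)-\ell_t(\by_{t+1})\bigr)\le\ell_1(\by_1)-\ell_T(\by_{T+1})+V_T'~.
\end{equation}

\section{Implicit updates with a known path-length}\label{sec:implicit}

\begin{algorithm}[t]
\caption{Dynamic IOMD \citep{campolongo2021}}
\label{algo:iomd}
\begin{algorithmic}[1]
\REQUIRE $\bx_1\in\cV$, $\beta>0$, $\lambda_1=0$
\FOR{$t=1,2,\dots$}
\STATE Play $\bx_t$ and observe $\ell_t$
\STATE Choose $\bx_{t+1}\in\argmin_{\bx\in\cV}\ \ell_t(\bx)+\lambda_tB_\psi(\bx,\bx_t)$
\STATE Set $\delta_t=\ell_t(\bx_t)-\ell_t(\bx_{t+1})-\lambda_tB_\psi(\bx_{t+1},\bx_t)$
\STATE Set $\lambda_{t+1}=\lambda_t+\delta_t/\beta^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with \cref{algo:iomd}. As in the original theorem, we assume that for some $\gamma\ge0$
\begin{equation}\label{eq:gamma}
B_\psi(\bx,\bz)-B_\psi(\by,\bz)\le\gamma\|\bx-\by\|,\qquad\forall\,\bx,\by,\bz\in\cV~.
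\end{equation}

\begin{theorem}\label{thm:implicit}
Assume \cref{eq:gamma} and let $\beta\ge D$. For every sequence $\bu_{1:T}$ in $\cV$, \cref{algo:iomd} satisfies
\[
R_T(\bu_{1:T})\le\Bigl(1+\frac{D^2+\gamma C_T}{\beta^2}\Bigr)
\min\Bigl\{\ell_1(\bx_1)-\ell_T(\bx_{T+1})+V_T',\ \sqrt{(\beta^2+D^2)\textstyle\sum_{t=1}^T\|\bg_t\|_\star^2}\Bigr\}~.
\]
\end{theorem}

\begin{proof}
Let $B_t=B_\psi(\bx_{t+1},\bx_t)$. Since $\bx_t$ is feasible in the update, $\delta_t\ge0$, so $0\le\lambda_t\le\lambda_{t+1}$. Set $\bu_{T+1}=\bu_T$ and
\[
h_t=\beta^2+D^2+\gamma C_t-B_\psi(\bu_t,\bx_t)\ge\beta^2~.
\]
The optimality condition for $\bx_{t+1}$, the definition of $B_\psi$, and \cref{eq:gamma} give, in this order,
\begin{align*}
\ell_t(\bx_{t+1})-\ell_t(\bu_t)
&\le\lambda_t\langle\nabla\psi(\bx_{t+1})-\nabla\psi(\bx_t),\bu_t-\bx_{t+1}\rangle\\
&=\lambda_t\bigl(B_\psi(\bu_t,\bx_t)-B_\psi(\bu_t,\bx_{t+1})-B_t\bigr)
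\le\lambda_t(h_{t+1}-h_t-B_t)~.
\end{align*}
As $\delta_t=(\lambda_{t+1}-\lambda_t)\beta^2\le(\lambda_{t+1}-\lambda_t)h_{t+1}$, it follows that
\[
\ell_t(\bx_t)-\ell_t(\bu_t)\le\delta_t+\lambda_t(h_{t+1}-h_t)\le\lambda_{t+1}h_{t+1}-\lambda_th_t~.
\]
Summing gives $R_T(\bu_{1:T})\le(\beta^2+D^2+\gamma C_T)\lambda_{T+1}$. It remains to bound $\beta^2\lambda_{T+1}=\sum_t\delta_t$ by each term of the minimum. The first bound follows from \cref{eq:telescope}, because $\delta_t\le\ell_t(\bx_t)-\ell_t(\bx_{t+1})$.

For the second, let $s=\|\bx_{t+1}-\bx_t\|$. Then $s^2\le2B_t$, and $s\|\bg_t\|_\star\ge\delta_t+\lambda_tB_t$ by convexity. Expanding $(\|\bg_t\|_\star-\mu s)^2\ge0$ at the midpoint $\mu=(\lambda_t+\lambda_{t+1})/2$ yields
\begin{equation}\label{eq:square}
\|\bg_t\|_\star^2\ge2\mu(\delta_t+\lambda_tB_t)-2\mu^2B_t=(\lambda_{t+1}^2-\lambda_t^2)\bigl(\beta^2-B_t/2\bigr)~.
\end{equation}
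Since $B_t\le D^2\le\beta^2$, the last factor is at least $\beta^2-D^2/2\ge\beta^4/(\beta^2+D^2)$. Summing over $t$ gives $\beta^4\lambda_{T+1}^2\le(\beta^2+D^2)\sum_t\|\bg_t\|_\star^2$.
\end{proof}

\paragraph{Discussion.}
If $C_T\le\tau$ and $\beta^2=D^2+\gamma\tau$, the leading factor is at most $2$ and $\beta^2+D^2=2D^2+\gamma\tau$. If $\beta=D$, the leading factor is $2+\gamma C_T/D^2$ and $\beta^2+D^2=2D^2$. These are the two claims of \citet[Theorem~5.1]{campolongo2021}, with $2D^2$ in place of $3D^2$.

The first part of the proof is their mirror descent argument, written with a potential. The new step is \cref{eq:square}. The original derives two separate bounds on $\delta_t$, one of which is infinite at $\lambda_t=0$, and needs a lemma to solve the recurrence given by their minimum. At the midpoint, one inequality covers every round and telescopes as it stands.

\section{Adapting to all path-lengths}\label{sec:combine}

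\begin{algorithm}[t]
\caption{Prod with the weight of $\cA$ frozen}
\label{algo:prod}
\begin{algorithmic}[1]
\REQUIRE Learners $\cA,\cB$ with outputs in $\cV$, $\eta\in(0,1)$, $w_1=1$
\FOR{$t=1,2,\dots$}
\STATE Let $\ba_t$ and $\bb_t$ be the outputs of $\cA$ and $\cB$
\STATE Play $\bx_t=p_t\ba_t+q_t\bb_t$, where $p_t=\frac1{1+w_t}$ and $q_t=\frac{w_t}{1+w_t}$
\STATE Observe $\ell_t$ and pass it to both learners
\STATE Set $w_{t+1}=w_t(1+\eta r_t)$, where $r_t=\ell_t(\ba_t)-\ell_t(\bb_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We now drop all prior knowledge of $C_T$. In this section the losses take values in $[0,1]$ on $\cV$, as in the original theorem, and \cref{eq:gamma} is not required. The master is \cref{algo:prod}. The next lemma shows that its regret against $\cA$ is constant, and that its regret against $\cB$ depends only on the rounds in which $\cB$ is the worse learner.

\begin{lemma}\label{lem:prod}
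Let $S_T=\sum_{t=1}^T\max\{0,\ell_t(\bb_t)-\ell_t(\ba_t)\}$. Then \cref{algo:prod} satisfies
\[
\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\ba_t)\bigr)\le\frac{\ln2}{\eta},
\qquad
\sum_{t=1}^T\bigl(\ell_t(\bx_t)-\ell_t(\bb_t)\bigr)\le\frac{(1+\eta)\ln2}{\eta}+\frac{2\eta}{1-\eta}S_T~.
\]
\end{lemma}

\begin{proof}
By convexity, the two sums are at most $-\sum_tq_tr_t$ and $\sum_tp_tr_t$, respectively. The weights stay positive because $|r_t|\le1$, and the update gives
\[
\frac{p_t}{p_{t+1}}=1+\eta q_tr_t,\qquad\frac{q_t}{q_{t+1}}=1-\frac{\eta p_tr_t}{1+\eta r_t}~.
\]
The product of either ratio over $t=1,\dots,T$ is at least $1/2$, since $p_1=q_1=1/2$ and $p_{T+1},q_{T+1}\le1$. Hence $\ln z\le z-1$ implies
\[
-\sum_{t=1}^Tq_tr_t\le\frac{\ln2}\eta,\qquad\sum_{t=1}^T\frac{p_tr_t}{1+\eta r_t}\le\frac{\ln2}\eta~.
\]
The first claim is proved. For the second, multiply
\[
r_t-\frac{(1+\eta)r_t}{1+\eta r_t}=\frac{\eta(1-r_t)}{1+\eta r_t}\,(-r_t)\le\frac{2\eta}{1-\eta}\max\{0,-r_t\}
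\]
by $p_t\in[0,1]$ and sum over $t$.
\end{proof}

We apply the lemma with the greedy strategy as $\cB$: the point $\bb_1\in\cV$ is arbitrary and $\bb_{t+1}\in\argmin_{\bx\in\cV}\ell_t(\bx)$. Let $R_T^{\cA}$ denote the dynamic regret of $\cA$. For an interval $I=\{s,\dots,e\}$ of $|I|$ rounds, let $C_I=\sum_{t=s+1}^e\|\bu_t-\bu_{t-1}\|$.

\begin{theorem}\label{thm:main}
Let the losses be convex with values in $[0,1]$ on $\cV$. Run \cref{algo:prod} with $\eta=1/2$, any learner $\cA$, and the greedy strategy as $\cB$. Then, for every $T$ and every sequence $\bu_{1:T}$ in $\cV$,
\begin{equation}\label{eq:blackbox}
R_T(\bu_{1:T})\le\min\bigl\{3V_T+6,\ R_T^{\cA}(\bu_{1:T})+2\bigr\}~.
\end{equation}
Suppose in addition that, for some $\kappa\ge0$ and all intervals $I\subseteq\{1,\dots,T\}$,
\begin{equation}\label{eq:interval}
\sum_{t\in I}\bigl(\ell_t(\ba_t)-\ell_t(\bu_t)\bigr)\le\kappa(D+C_I)\sqrt{|I|}~.
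\end{equation}
Then
\begin{equation}\label{eq:main}
R_T(\bu_{1:T})\le\min\bigl\{3V_T+6,\ 3\kappa\sqrt{TD(D+C_T)}+2\bigr\}~.
\end{equation}
\end{theorem}

\begin{proof}
Since $\bb_{t+1}$ minimizes $\ell_t$, the gap $\ell_t(\bb_t)-\ell_t(\bb_{t+1})$ is nonnegative and is an upper bound on both $\ell_t(\bb_t)-\ell_t(\bu_t)$ and $\ell_t(\bb_t)-\ell_t(\ba_t)$. By \cref{eq:telescope}, these gaps sum to at most $1+V_T$. So the regret of $\cB$ and $S_T$ are each at most $1+V_T$. \Cref{lem:prod} now bounds $R_T(\bu_{1:T})$ by $R_T^{\cA}(\bu_{1:T})+2\ln2$ and by $3(1+V_T)+3\ln2$, which proves \cref{eq:blackbox}.

Next, let $y=TD/(D+C_T)$. From $C_T\le\sqrt2D(T-1)$ we get $y>1/2$, and so $\lceil y\rceil\le2y$. Cut the rounds into blocks of length $\lceil y\rceil$, the last one possibly shorter. There are at most $T/y+1=2+C_T/D$ blocks, and their path-lengths add up to at most $C_T$. Summing \cref{eq:interval} over the blocks gives
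\[
R_T^{\cA}(\bu_{1:T})\le\kappa(2D+2C_T)\sqrt{2y}\le3\kappa\sqrt{TD(D+C_T)}~.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
\cref{eq:interval} is the hypothesis of \citet[Theorem~6.2]{campolongo2021}, with $\kappa$ standing for the factor hidden in their asymptotic notation. This factor may depend on $T$, and the master does not need to know it, nor $T$, $C_T$ or $V_T$. Their conclusion is
\[
R_T(\bu_{1:T})=\cO\Bigl(\min\bigl\{V_T,\ \sqrt C+\sqrt{TD(C_T+D)}\bigr\}\Bigr),
\]
where $C$ bounds the loss of $\cA$. \cref{eq:main} gives this guarantee with a constant in place of $\sqrt C$, and without the $\ln\ln T$ terms that arise in their proof.

We obtain it with \cref{algo:prod} in place of their anytime master, which we do not reanalyze. This change removes the need for the regret theorem for Adapt-ML-Prod, for the estimate of its $\ln\ln T$ term, and for the summation lemma for adaptive learning rates. Equal blocks also replace their lemma on partitions that follow the movement of the comparator.

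\paragraph{Remark.}
The original proof has coefficient $1$ in front of $V_T$, although its statement only claims $\cO(V_T)$. Ours can be brought as close to $1$ as desired. For any fixed $\eta\in(0,1)$, the same argument gives
\[
R_T(\bu_{1:T})\le\min\Bigl\{\frac{1+\eta}{1-\eta}(1+V_T)+\frac{(1+\eta)\ln2}{\eta},\ R_T^{\cA}(\bu_{1:T})+\frac{\ln2}\eta\Bigr\}~.
\]

\paragraph{Running Time.}
Apart from running $\cA$, each round takes one minimization of $\ell_t$, two evaluations of it, and $\cO(d)$ arithmetic operations. The master stores the single number $w_t$.

\paragraph{Applications.}
\cref{eq:blackbox} makes no assumption on $\cA$. Hence any bound on its regret, including a small-loss or gradient-dependent one, is preserved up to an additive $2$. In particular, strong adaptivity is not needed. The next result, proved in \cref{app:base}, uses a base learner assembled from \cref{algo:iomd,algo:prod}.

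\begin{corollary}\label{cor:explicit}
Assume \cref{eq:gamma}. Suppose that on $\cV$ the losses take values in $[0,1]$ and have subgradients of dual norm at most $G$. There is an algorithm, depending only on $\cV$, $\psi$ and $\gamma$, such that for every $T$ and every $\bu_{1:T}$ in $\cV$,
\[
R_T(\bu_{1:T})\le\min\Bigl\{3V_T+6,\ (35+21DG)\sqrt{T\bigl(1+\gamma C_T/D^2\bigr)}+2\Bigr\}~.
\]
\end{corollary}

\section{Conclusion}

We have given elementary proofs of the $\min\{V_T,\sqrt{T(1+C_T)}\}$ bound, with and without prior knowledge of the path-length. The second proof shows that, for bounded losses, a temporal variability guarantee can be added to any learner at constant cost in regret and with no tuning.

Our method still runs several learners side by side. It therefore does not settle the question of \citet{campolongo2021} of whether a single algorithm achieves the bound for all comparators.

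\begin{thebibliography}{99}

\bibitem[Besbes et~al.(2015)]{besbes2015}
O.~Besbes, Y.~Gur, and A.~Zeevi.
Non-stationary stochastic optimization.
\emph{Operations Research}, 63(5):1227--1244, 2015.

\bibitem[Campolongo and Orabona(2020)]{campolongo2020}
N.~Campolongo and F.~Orabona.
Temporal variability in implicit online learning.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Campolongo and Orabona(2021)]{campolongo2021}
N.~Campolongo and F.~Orabona.
A closer look at temporal variability in dynamic online learning.
arXiv:2102.07666, 2021.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Cutkosky(2020)]{cutkosky2020}
A.~Cutkosky.
Parameter-free, dynamic, and strongly-adaptive online learning.
In \emph{International Conference on Machine Learning}, 2020.

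\bibitem[de~Rooij et~al.(2014)]{derooij2014}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem[Even-Dar et~al.(2008)]{evendar2008}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman.
Regret to the best vs.\ regret to the average.
\emph{Machine Learning}, 72:21--37, 2008.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{Conference on Learning Theory}, pages 176--196, 2014.

\bibitem[Jadbabaie et~al.(2015)]{jadbabaie2015}
A.~Jadbabaie, A.~Rakhlin, S.~Shahrampour, and K.~Sridharan.
Online optimization: Competing with dynamic comparators.
In \emph{Artificial Intelligence and Statistics}, pages 398--406, 2015.

\bibitem[Orabona and P\'al(2018)]{orabona2018}
F.~Orabona and D.~P\'al.
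Scale-free online learning.
\emph{Theoretical Computer Science}, 716:50--69, 2018.

\bibitem[Sani et~al.(2014)]{sani2014}
A.~Sani, G.~Neu, and A.~Lazaric.
Exploiting easy data in online optimization.
In \emph{Advances in Neural Information Processing Systems}, pages 810--818, 2014.

\bibitem[Wang et~al.(2026a)]{wang2026switching}
Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang.
From switching to dynamic regret: A simple reduction via unbiased random sequences.
arXiv:2609.20968, 2026.

\bibitem[Wang et~al.(2026b)]{wang2026interval}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou.
On the relation between interval regret and dynamic regret.
arXiv:2609.34423, 2026.

\bibitem[Zattoni~Scroccaro et~al.(2023)]{scroccaro2023}
P.~Zattoni~Scroccaro, A.~Sharifi~Kolarijani, and P.~Mohajerin~Esfahani.
Adaptive composite online optimization: Predictions in static and dynamic environments.
arXiv:2205.00446, version of January 2023.

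\bibitem[Zhang et~al.(2018)]{zhang2018}
L.~Zhang, S.~Lu, and Z.-H. Zhou.
Adaptive online learning in dynamic environments.
In \emph{Advances in Neural Information Processing Systems}, pages 1323--1333, 2018.

\bibitem[Zhang et~al.(2020)]{zhang2020}
L.~Zhang, S.~Lu, and T.~Yang.
Minimizing dynamic regret and adaptive regret simultaneously.
In \emph{Artificial Intelligence and Statistics}, 2020.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\appendix

\section{An explicit base learner}\label{app:base}

This appendix is not needed for \cref{thm:implicit,thm:main}. As in \citet{zhang2018}, we run a geometric grid of tunings and favor those meant for short paths. A chain of copies of \cref{algo:prod} aggregates them, so no further expert bound is required.

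\begin{proof}[Proof of \cref{cor:explicit}]
First consider a game of at most $n$ rounds, with $n$ known, and let $\eta=1/(2\sqrt n)$. By \cref{lem:prod}, the total loss of \cref{algo:prod} exceeds that of either input by at most
\[
(1+2\sqrt n)\ln2+4\eta n\le5\sqrt n~.
\]
Let $K$ be the least integer with $4^K\ge1+\sqrt2\gamma n/D$. For $k=0,\dots,K$, let $\mathcal I_k$ be \cref{algo:iomd} with $\beta=2^kD$. Set $\mathcal M_K=\mathcal I_K$, and for $k<K$ let $\mathcal M_k$ be \cref{algo:prod} applied to $\mathcal I_k$ and $\mathcal M_{k+1}$. Following the chain, the loss of $\mathcal M_0$ exceeds that of $\mathcal I_k$ by at most $5(k+1)\sqrt n\le5\cdot2^k\sqrt n$.

Take any comparator sequence for this game. Its path-length $P$ is at most $\sqrt2Dn$. Let $\rho=1+\gamma P/D^2$, and let $k\ge0$ be the least integer with $4^k\ge\rho$. Then $k\le K$ and $2^k\le2\sqrt\rho$. By \cref{thm:implicit}, the regret of $\mathcal I_k$ is at most
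\[
2\sqrt{(4^k+1)D^2G^2n}\le3\cdot2^kDG\sqrt n~.
\]
So the regret of $\mathcal M_0$ is at most $(10+6DG)\sqrt{n\rho}$.

Finally, let $\cA$ restart this construction on consecutive epochs of lengths $n=1,2,4,\dots$. Each epoch begun by round $T$ has $n\le T$, and its rounds up to $T$ have path-length $P\le C_T$. The values of $\sqrt n$ sum to at most $\sqrt T/(1-2^{-1/2})\le3.5\sqrt T$. Therefore
\[
R_T^{\cA}(\bu_{1:T})\le(35+21DG)\sqrt{T(1+\gamma C_T/D^2)},
\]
and \cref{eq:blackbox} completes the proof.
\end{proof}

\end{document}
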